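\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LTL}{\ensuremath{\mathsf{LTL}}}
\newcommand{\CTLs}{\ensuremath{\mathsf{CTL}^*}}
\newcommand{\CTLsK}{\ensuremath{\mathsf{CTL}^*\mathsf{K}}}
\newcommand{\Logic}{\ensuremath{\mathsf{CTL}^*\mathsf{K}\Delta_m}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\ov}{\mathbf{o}}
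\newcommand{\rv}{\mathbf{r}}
\newcommand{\ol}{\mathit{ol}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}\ }

\title{Changing Observations by Changing the Last Letter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barri\`ere, Maubert, Murano and Rubin added public changes of observation
to \CTLsK{} with synchronous perfect recall. They proved that model
checking on finite models is in $k$-\textsc{Exptime} for formulas of
knowledge depth at most $k\geq 1$, and in \textsc{Exptime} for one agent.
We give one short proof of both bounds, whose only external ingredient is
\LTL{} model checking. We write histories as words in such a way that a
change of observation rewrites the last letter. For automata that accept by
their last transition, the new operator then only affects the accepting
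set. The same proof gives the bound with alternation depth in place of
knowledge depth, and improves it to $(k-1)$-\textsc{Expspace}, which is
\textsc{Pspace} for one agent.
\end{abstract}

\section{Introduction}

Logics of knowledge and time describe what agents can infer from a partial
view of a running system~\cite{FHMV}. Usually each agent keeps the same
means of observation forever. The logic \Logic{} of Barri\`ere, Maubert,
Murano and Rubin~\cite{BMMR} lifts this restriction with an operator
$\Delta^o_a$, which publicly gives agent $a$ the observation power $o$.
Their main theorem is that, under synchronous perfect recall, model
checking is in $k$-\textsc{Exptime} for formulas of knowledge depth at most
$k\geq 1$, and in \textsc{Exptime} at any depth if there is only one agent.

Their proof summarises the past by an information set for one agent, and by
a $k$-tree~\cite{Mey,MS} for several. In each setting they define two
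update functions, one for time steps and one for observation changes, and
show them correct. From these they build a second semantics for the logic,
show it equivalent to the first, and derive an algorithm. They also give a
reduction to \CTLsK. That route leaves the epistemic reasoning to a model
checker for \CTLsK, and it copies the model once for each assignment of
observations to agents, which leads to a worse bound.

For static observations the automata-theoretic tools are well known.
Knowledge can be tracked by the subset construction of Rabin and
Scott~\cite{RS}; see~\cite{Dima,BDE,BMP} and the lecture
notes~\cite{Bollig}. Indistinguishability is treated as a finite-state
relation on words in~\cite{AMP,BMP}. Nested operators of one agent cost no
further exponential~\cite{EGM,BMM}, a fact that is also used
in~\cite{BFNZ}. Closest to the present work, apart from~\cite{BMMR}, is the
result of Bozzelli, Maubert and Murano~\cite{BMM} that model checking
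\CTLsK{} is $(k-1)$-\textsc{Expspace}-complete at alternation depth $k$. We
borrow these ideas, as well as B\"uchi's method of building an automaton by
induction on a formula~\cite{Buchi}, and we prove what we need of them.

Our contribution is an encoding in which observation change needs no
construction of its own. We put the observations in the \emph{alphabet}:
each letter holds a state of the model and the observations used at that
instant. Indistinguishability becomes a fixed letter-by-letter relation,
and $\Delta^o_a$ rewrites the last letter. We then let automata accept by
their \emph{last transition}, so that $\Delta^o_a$, like negation, just
replaces one accepting set by another.

This removes the recursive updates of $k$-trees and their correctness
proof, the second semantics and its equivalence theorem, and the separate
treatment of one agent. What remains is three immediate properties of the
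encoding and two closure properties (Section~\ref{sec:words}). In
Section~\ref{sec:mc} we deduce both bounds of~\cite{BMMR}, including the
explicit running times. The states of our automata are still nested sets,
much like $k$-trees, but the correctness proof only ever looks at one
level. We do not revisit the expressivity results of~\cite{BMMR}.

\section{\texorpdfstring{\Logic}{The logic}}

This section recalls the definitions of~\cite{BMMR}, directly for any
number of agents.

\subsection{Notation}

Positions in a word $w$ start at $0$. We write $w_i$ for the letter at
position $i$ and $w_{\leq i}$ for $w_0\dots w_i$. A finite word has length
$|w|$ and, if nonempty, last letter $\last(w)$. Throughout, $\Ag$ is a set
of $m\geq 1$ agents and $\Obs$ is a finite set of \emph{observations}. For
a tuple $\ov\in\Obs^{\Ag}$, the tuple $\ov[a\leftarrow o]$ has $o$ in
component $a$ and agrees with $\ov$ elsewhere. We identify $\ov$ with the
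set of pairs $\{(a,\ov_a)\mid a\in\Ag\}$.

\subsection{Syntax}

\begin{definition}[Syntax]
With $p$ an atomic proposition, $a\in\Ag$ and $o\in\Obs$, \emph{history
formulas} $\varphi$ and \emph{path formulas} $\psi$ are given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \A\psi
  \mid \K_a\varphi \mid \Delta^o_a\varphi,
\qquad
\psi ::= \varphi \mid \neg\psi \mid \psi\wedge\psi \mid \X\psi
  \mid \psi\U\psi .
\]
\end{definition}

Unless stated otherwise, formulas and subformulas are history formulas.
Along a branch of the syntax tree, the knowledge operators spell a sequence
of agents. The \emph{knowledge depth} of a formula is the greatest length
of such a sequence. Its \emph{alternation depth} is the greatest length
after consecutive repetitions of an agent have been merged. So alternation
depth never exceeds knowledge depth, and it is at most $1$ when $m=1$.

\subsection{Semantics}

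\begin{definition}[Models]
A \emph{model} $M=(S,T,V,\{\sim_o\}_{o\in\Obs},s^\iota,\ov^\iota)$ has a
finite set of states $S$, a left-total relation $T\subseteq S\times S$, a
finite set $V(s)$ of propositions for each state $s$, an equivalence
relation $\sim_o$ on $S$ for each observation $o$, an initial state
$s^\iota$ and initial observations $\ov^\iota\in\Obs^{\Ag}$.
\end{definition}

A \emph{path} is an infinite word $\pi$ over $S$, starting in any state,
with $\pi_i\mathrel{T}\pi_{i+1}$ for all $i$. Its nonempty finite prefixes
are \emph{histories}.

\head{Observation records}
A \emph{record tuple} $\rv$ gives each agent $a$ a finite word $\rv_a$ over
$\Obs\times\mathbb{N}$, in which $(o,n)$ means that $a$ switched to $o$ at
time $n$. Appending $(o,n)$ to $\rv_a$ yields $\rv\cdot(o,n)_a$, and
$\emptyset$ is the tuple of empty records. We say that $\rv$ \emph{stops
at} a history $h$ if all the times in $\rv$ are less than $|h|$.

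\head{Observations at time $n$}
The list $\ol_a(\rv,n)$ collects the observations that $a$ uses at time
$n$. Its first element is $\ov^\iota_a$ if $n=0$, and
$\last(\ol_a(\rv,n-1))$ otherwise. It continues with the observations $o$
of the entries $(o,n)$ of $\rv_a$, in order.

\begin{definition}[Dynamic synchronous perfect recall]\label{def:recall}
For histories $h$ and $h'$, let $h\approx^{\rv}_a h'$ if $|h|=|h'|$ and
$h_i\sim_o h'_i$ for all $i<|h|$ and all $o$ in $\ol_a(\rv,i)$.
\end{definition}

\begin{definition}[Semantics]
Let $\rv$ stop at $h$, respectively at $\pi_{\leq n}$. Boolean connectives
have their usual meaning, and
\[
\begin{array}{lcl}
h,\rv\models p &\text{if}& p\in V(\last(h)),\\
h,\rv\models \A\psi &\text{if}& \pi,|h|-1,\rv\models\psi
   \text{ for all paths $\pi$ extending $h$},\\
h,\rv\models \K_a\varphi &\text{if}& h',\rv\models\varphi
   \text{ for all } h'\approx^{\rv}_a h,\\
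h,\rv\models \Delta^o_a\varphi &\text{if}&
   h,\rv\cdot(o,|h|-1)_a\models\varphi,\\
\pi,n,\rv\models\varphi &\text{if}& \pi_{\leq n},\rv\models\varphi,\\
\pi,n,\rv\models\X\psi &\text{if}& \pi,n+1,\rv\models\psi,\\
\pi,n,\rv\models\psi_1\U\psi_2 &\text{if}&
   \text{for some $j\geq n$, } \pi,j,\rv\models\psi_2
   \text{ and } \pi,i,\rv\models\psi_1 \text{ whenever } n\leq i<j.
\end{array}
\]
\end{definition}

\subsection{Model-checking problem}

The input consists of $\Ag$, $\Obs$, a model $M$ and a formula $\Phi$. The
question is whether $s^\iota,\emptyset\models\Phi$, which is written
$M\models\Phi$. We use one result without proof.

\begin{fact}[\LTL{} model checking \cite{LP,VW}]\label{fact:ltl}
Let $\psi$ be an \LTL{} formula, and let $v$ be a vertex of a directed
graph whose $n$ vertices are labelled with sets of propositions of $\psi$.
Whether all infinite paths from $v$ satisfy $\psi$ can be decided in time
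$2^{O(|\psi|)}n^{O(1)}$. With Savitch's theorem~\cite{Sav}, it can also be
decided in deterministic work space $(|\psi|+\log n)^{O(1)}$.
\end{fact}

\section{Words and automata}\label{sec:words}

Fix $M$ and $\Phi$. Only the following pairs of an agent and an observation
matter:
\[
D=\ov^\iota\cup\{(a,o)\mid \Delta^o_a\text{ occurs in }\Phi\}.
\]
A \emph{situation} is a pair $(h,\rv)$ such that $\rv$ stops at $h$, and
$(a,o)\in D$ for every agent $a$ and every entry $(o,n)$ of $\rv_a$.

\subsection{Situations as words}

The alphabet $\Sigma$ consists of the triples $(s,C,\ov)$ with $s\in S$,
$\ov\in\Obs^{\Ag}$ and $\ov\subseteq C\subseteq D$. Thus
$|\Sigma|\leq|S|\cdot 3^{m+|\Phi|}$. A letter describes one instant: $s$ is
the state, $C$ holds all the observations applied to it, and $\ov$ holds
those that stay in force. A word over $\Sigma$ is \emph{legal} if it is
empty or its states form a history.

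\begin{definition}[Encoding]
The word $w(h,\rv)$ of a situation has length $|h|$, and its letter at
position $i$ is $(h_i,C,\ov)$, where
\[
C=\{(a,o)\mid o\text{ occurs in }\ol_a(\rv,i)\}
\qquad\text{and}\qquad \ov_a=\last(\ol_a(\rv,i)).
\]
\end{definition}

\begin{example}
Take one agent, whose name we omit, with initial observation $o_0$. The
history $s_0s_1s_2$ with record $(o_1,1)(o_2,1)$ has the word
\[
(s_0,\{o_0\},o_0)\;(s_1,\{o_0,o_1,o_2\},o_2)\;(s_2,\{o_2\},o_2).
\]
If the agent now switches to $o_3$, the last letter becomes
$(s_2,\{o_2,o_3\},o_3)$.
\end{example}

Observation change, time and knowledge each have a counterpart on letters.
For $\ell=(s,C,\ov)$, define
\[
\begin{array}{ll}
\ell[a\leftarrow o]=(s,\,C\cup\{(a,o)\},\,\ov[a\leftarrow o])
   &\text{for }(a,o)\in D,\\[2pt]
\ell\to(s',\ov,\ov) &\text{if } s\mathrel{T}s',\\[2pt]
\ell\equiv_a(s',C,\ov) &\text{if $s\sim_o s'$ for all $o$ with }(a,o)\in C.
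\end{array}
\]
No other letters are related by $\to$ or $\equiv_a$. The relation
$\equiv_a$ is an equivalence, and we extend it letter by letter to words of
equal length.

\begin{lemma}\label{lem:words}
Let $(h,\rv)$ be a situation, and write $w(h,\rv)=u\ell$ with
$\ell\in\Sigma$.
\begin{enumerate}
\item For $(a,o)\in D$, the word of $(h,\rv\cdot(o,|h|-1)_a)$ is
  $u\,\ell[a\leftarrow o]$.
\item The words $w(hs',\rv)$ with $\last(h)\mathrel{T}s'$ are exactly the
  words $u\ell\ell'$ with $\ell\to\ell'$.
\item The words $w(h',\rv)$ with $h'\approx^{\rv}_a h$ are exactly the
  legal words $\equiv_a$-equivalent to $u\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the pairs mentioned are situations.
(1)~The new entry appends $o$ to $\ol_a(\rv,|h|-1)$ and alters no other
list at a time less than $|h|$.
(2)~Since $\rv$ stops at $h$, each list $\ol_a(\rv,|h|)$ has the single
element $\last(\ol_a(\rv,|h|-1))$.
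(3)~The components $C$ and $\ov$ at a given position depend only on $\rv$,
and the condition that $\equiv_a$ puts on the states is that of
Definition~\ref{def:recall}.
\end{proof}

\subsection{Recognising formulas}

By an \emph{automaton} we mean a triple $\B=(Q,q_0,\delta)$, with $Q$
finite, $q_0\in Q$ and $\delta$ a partial function from $Q\times\Sigma$ to
$Q$, that has a run from $q_0$ on exactly the legal words. We write
$\delta^*(u)$ for the state reached on a legal word $u$. A
\emph{transition} is a pair $(q,\ell)$ in the domain of $\delta$. The
\emph{last transition} on a legal word $u\ell$ is $(\delta^*(u),\ell)$, and
$t_\B(h,\rv)$ is the last transition on $w(h,\rv)$.

\begin{definition}[Recognition]
A set $F$ of transitions of $\B$ is an \emph{accepting set} for $\varphi$
if, for every situation $(h,\rv)$,
\[
h,\rv\models\varphi\quad\text{iff}\quad t_\B(h,\rv)\in F.
\]
If there is such a set, $\B$ \emph{recognises} $\varphi$.
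\end{definition}

If an automaton runs $\B$ in one of its components, it recognises every
formula that $\B$ does: we \emph{lift} the accepting set by taking its
preimage under the projection. We now show that no operator other than
knowledge requires new states.

\begin{proposition}\label{prop:free}
The formulas recognised by an automaton $\B$ include the atomic
propositions, and are closed under $\neg$, $\wedge$ and $\Delta^o_a$ for
$(a,o)\in D$. They include $\A\psi$ whenever they include the maximal
history subformulas of $\psi$.
\end{proposition}

\begin{proof}
For $p$, take the transitions $(q,(s,C,\ov))$ with $p\in V(s)$. For $\neg$
and $\wedge$, take complement and intersection. If $F$ is an accepting set
for $\varphi$, then by Lemma~\ref{lem:words}(1) the set of transitions
\[
\{(q,\ell)\mid (q,\ell[a\leftarrow o])\in F\}
\]
is an accepting set for $\Delta^o_a\varphi$.

For $\A\psi$, regard $\psi$ as an \LTL{} formula whose propositions are its
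maximal history subformulas $\varphi_i$. Let $G$ be the graph whose
vertices are the transitions of $\B$, with an edge from $(q,\ell)$ to
$(q',\ell')$ if $q'=\delta(q,\ell)$ and $\ell\to\ell'$. Label a vertex with
$\varphi_i$ if it lies in the accepting set of $\varphi_i$. By
Lemma~\ref{lem:words}(2), the successors of $t_\B(h,\rv)$ are exactly the
vertices $t_\B(hs',\rv)$ with $\last(h)\mathrel{T}s'$. Hence the infinite
paths of $G$ from $t_\B(h,\rv)$ are exactly the sequences
$(t_\B(\pi_{\leq n},\rv))_{n\geq|h|-1}$ with $\pi$ extending $h$. The
vertex $t_\B(\pi_{\leq n},\rv)$ is labelled with $\varphi_i$ iff
$\pi,n,\rv\models\varphi_i$, so such a sequence satisfies $\psi$ iff
$\pi,|h|-1,\rv\models\psi$. The vertices from which all infinite paths
satisfy $\psi$ thus form an accepting set for $\A\psi$.
\end{proof}

\head{Subset construction}
Let $\B=(Q,q_0,\delta)$ be an automaton and $a$ an agent. For
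$I\subseteq Q$ and $\ell\in\Sigma$, let $P(I,\ell)$ be the set of
transitions $(q',\ell')$ of $\B$ with $q'\in I$ and $\ell'\equiv_a\ell$.
The automaton $\B^a$ has state set $Q\times 2^Q$ and initial state
$(q_0,\{q_0\})$. It can read $\ell$ in state $(q,I)$ iff $\delta(q,\ell)$
is defined, and it then moves to
\[
\bigl(\delta(q,\ell),\ \{\delta(q',\ell')\mid(q',\ell')\in P(I,\ell)\}\bigr).
\]
In particular, $\B^a$ runs $\B$ in its first component.

\begin{proposition}\label{prop:know}
The formulas recognised by $\B^a$ are closed under $\K_a$.
\end{proposition}

\begin{proof}
For a legal word $u$, let
$I(u)=\{\delta^*(u')\mid u'\text{ legal},\ u'\equiv_a u\}$. A word
$u'\ell'$ is legal iff $u'$ is legal and $(\delta^*(u'),\ell')$ is a
transition. Therefore
\begin{equation}\label{eq:P}
P(I(u),\ell)=\{(\delta^*(u'),\ell')\mid u'\ell'\text{ legal},\
u'\ell'\equiv_a u\ell\}.
\end{equation}
The image of this set under $\delta$ is $I(u\ell)$. So, by induction on
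$|u|$, the automaton $\B^a$ reaches $(\delta^*(u),I(u))$ on $u$.

Now let $w(h,\rv)=u\ell$ and $I=I(u)$. As $\equiv_a$ is an equivalence,
$I(u')=I$ for all legal $u'\equiv_a u$. By Lemma~\ref{lem:words}(3)
and~\eqref{eq:P}, the transitions $t_{\B^a}(h',\rv)$ with
$h'\approx^{\rv}_a h$ are then exactly the pairs $((q',I),\ell')$ with
$(q',\ell')\in P(I,\ell)$. Hence, if $F$ is an accepting set for $\varphi$
in $\B^a$, the set of transitions
\[
\{((q,I),\ell)\mid ((q',I),\ell')\in F
  \text{ for all }(q',\ell')\in P(I,\ell)\}
\]
is an accepting set for $\K_a\varphi$.
\end{proof}

\section{Model checking \texorpdfstring{\Logic}{the logic}}\label{sec:mc}

We use the same tower function as~\cite{BMMR}: $\tow(x,0)=x$ and
$\tow(x,k+1)=x\cdot2^{\tow(x,k)}$.

\begin{theorem}\label{thm:main}
Let $k\geq1$. For $m$ agents, a model $M$ with state set $S$ and a formula
$\Phi$ of alternation depth at most $k$, one can decide whether
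$M\models\Phi$ in time
\[
2^{O(|\Phi|)}\cdot\tow(O(m|S|),k),
\]
in addition to the time for reading the input. In particular, model
checking \Logic{} is in $k$-\textsc{Exptime} for formulas of knowledge
depth at most $k$. For one agent and arbitrary formulas the bound is
$2^{O(|\Phi|+|S|)}$, and the problem is in \textsc{Exptime}.
\end{theorem}

The running times in~\cite{BMMR} are these multiplied by $|\Obs|^m$, with
$k$ the knowledge depth in the multi-agent case. A formula of depth $0$
is equivalent to the \CTLs{} formula obtained by erasing its operators
$\Delta^o_a$, so that case is classical. We now prove the theorem.

\head{Automata}
The automaton $\B_0$ remembers the last state of the history. It has state
set $S\cup\{\bot\}$ and initial state $\bot$, and it moves from $q$ to $s$
on a letter $(s,C,\ov)$ if $q=\bot$ or $q\mathrel{T}s$. Let $\B_{j+1}$ be
the synchronous product of the automata $\B_j^a$, for $a\in\Ag$.

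\head{Correctness}
We show by induction on $j$ that $\B_j$ recognises every subformula of
$\Phi$ of alternation depth at most $j$. By Proposition~\ref{prop:free}, it
suffices to treat the subformulas of the form $\K_a\varphi$. For $j=0$
there are none. Let $\K_a\varphi$ have alternation depth at most $j+1$. Its
subformulas $\K_b\varphi'$ with $b\neq a$ have alternation depth at most
$j$, so they are recognised by $\B_j$, and hence by $\B_j^a$. The formula
$\K_a\varphi$ is built from these and from atomic propositions by the
operations of Propositions~\ref{prop:free} and~\ref{prop:know}. It is thus
recognised by $\B_j^a$, and hence by $\B_{j+1}$.

\head{Model-checking procedure}
Build the automata up to $\B_k$, and follow the induction above to compute
an accepting set for $\Phi$ in $\B_k$. Then $M\models\Phi$ iff this set
contains
$t_{\B_k}(s^\iota,\emptyset)=(q_0,(s^\iota,\ov^\iota,\ov^\iota))$, where
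$q_0$ is the initial state of $\B_k$.

\head{Complexity analysis}
Let $n_j$ be the number of states of $\B_j$, and let $x=4m|S|$. Then
\[
n_0=|S|+1\qquad\text{and}\qquad n_{j+1}=(n_j2^{n_j})^m\leq 2^{2mn_j},
\]
which gives $2mn_j\leq\tow(x,j)$ by induction. Since $k\geq1$, we have
$n_k\geq n_1\geq|S|\cdot4^m$, and so $|\Sigma|\leq3^{|\Phi|}n_k$. Also
$m,k\leq n_k$.

The procedure consults only the observations in $D$ and the propositions in
$\Phi$. It builds $O(mk)$ automata, each with at most $n_k|\Sigma|$
transitions. For each occurrence of a subformula it computes one accepting
set and lifts it at most $2k$ times. Each of these steps takes time
$2^{O(|\Phi|)}(n_k|\Sigma|)^{O(1)}$, by Fact~\ref{fact:ltl} in the case of
$\A\psi$. The total is at most $2^{O(|\Phi|)}n_k^c$ for a constant
$c\geq 1$, and
\[
n_k^c\leq 2^{c\cdot\tow(x,k-1)}\leq 2^{\tow(cx,k-1)}\leq\tow(cx,k).
\]
This is the stated bound. The two special cases follow because alternation
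depth is at most knowledge depth, and is at most $1$ when $m=1$.\qed

\begin{remark}
Acceptance by transitions keeps the last letter available for $\Delta^o_a$
to rewrite, without storing it in a state. The subset construction applies
to states only, so the numbers $n_j$ do not depend on the observations at
all. In the reduction of~\cite{BMMR} the current observations are stored in
the states, which is why they end up inside the tower.
\end{remark}

Running the procedure on demand gives a space bound. Here
$0$-\textsc{Expspace} means \textsc{Pspace}.

\begin{corollary}\label{cor:space}
For each fixed $k\geq1$, model checking \Logic{} is in
$(k-1)$-\textsc{Expspace} for formulas of alternation depth at most $k$.
For one agent and arbitrary formulas it is in \textsc{Pspace}.
\end{corollary}

\begin{proof}
Let $N$ be $n_{k-1}$ plus the size of the input. This is polynomial for
$k=1$ and $(k-1)$-fold exponential otherwise. A letter takes $N^{O(1)}$
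bits. For $j<k$, a state of $\B_{j+1}$ consists of $m$ states and $m$ sets
of states of $\B_j$, and $n_j\leq N$. By induction on $j$, the states of
all our automata take $N^{O(1)}$ bits, and their moves can be computed in
space $N^{O(1)}$ by looping over letters and over states of the previous
level.

We store neither the automata nor the accepting sets. To test whether a
transition lies in an accepting set, we apply the definition of that set
recursively. For $\K_a\varphi$ we enumerate $P(I,\ell)$, reusing space. For
$\A\psi$ we run the space-bounded algorithm of Fact~\ref{fact:ltl} on $G$,
which has at most $2^{N^{O(1)}}$ vertices, and we recompute an edge or a
label whenever it is read. The recursion has depth $O(k|\Phi|)$, and each
level uses space $N^{O(1)}$.
\end{proof}

This is the bound that~\cite{BMM} proved optimal for static observations.
When the number of agents is fixed, the reduction of~\cite{BMMR} is
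polynomial, so combining it with~\cite{BMM} is another route to that case.
In Corollary~\ref{cor:space} the agents are part of the input.

\section{Conclusion}

Once observations are written in the letters, changing an observation is a
substitution in an accepting set. The model-checking bounds of~\cite{BMMR}
then follow from \LTL{} model checking and from one subset construction per
agent and level of alternation. The argument relies on changes being
public: indistinguishable histories carry the same record, which is what
gives Lemma~\ref{lem:words}(3). Private changes would need a different
semantics, and we have not considered them.

\end{document}
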